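\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\Gf}{\Gamma_f}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Id}{\mathrm{Id}}

\title{Identification of Friction and Interior Parameters from a Single Generic
Force--Displacement Curve in the Scalar Tresca Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much one loading test reveals about the scalar Tresca friction problem in dimension $d\ge2$. A fixed nonnegative body force $f$ is scaled by $t\ge0$, and only the number $m(t)=\int_\Omega fu_t$ is recorded. The friction boundary is smooth and connected. The elliptic operator equals $-\Delta+1$ in a fixed neighbourhood of it, and has unknown bounded measurable coefficients elsewhere. Starting from any bounded nonnegative load that is uniformly positive near the friction boundary, we construct an arbitrarily small random $C^k$ perturbation with the following property. Almost surely, the curve $m$ determines every smooth positive friction coefficient together with the Dirichlet-to-Neumann map of the operator on the friction boundary. The exceptional loads do not depend on the unknowns. In particular, this function of one variable determines both the friction coefficient and a $C^2$ isotropic stiffness equal to one in a fixed connected neighbourhood of the whole boundary. When the medium is known and the friction boundary is closed, we also prove H\"older stability for the friction coefficient under an a priori bound of finite order. The information is carried by the motion of the stick--slip front, on which no regularity assumption is made.
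\end{abstract}

\section{Introduction}\label{sec:intro}

The simplest experiment on a body in frictional contact is a loading test. One applies a force of fixed shape, increases its amplitude, and plots the conjugate displacement. The plot is a straight line while the contact sticks, bends while slip spreads over the contact surface, and becomes straight again once the whole surface slides. Its shape depends on the friction coefficient and on the stiffness of the body. In the scalar Tresca model, an elliptic variational inequality of the second kind \cite{DL,Glo}, we ask whether these parameters can be read from the plot.

There are three apparent obstacles. The data depend on one variable, whereas the friction coefficient depends on $d-1$ variables and the stiffness on $d$. The stick zone is not observed, and may be very irregular. Finally, recovering the stiffness is a form of Calder\'on's problem, for which the classical uniqueness theorems \cite{SU,Buk} use infinitely many independent inputs and the full boundary response to each.

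Optimization methods for identifying the friction and ellipticity parameters of such inequalities were developed by Gwinner \cite{Gw}. Our starting point is the work of Mezzan, Ouakrim and Zafrar \cite{MOZ}, who propose an ADMM scheme that leaves the friction law unsmoothed, and suggest applying it to elastic moduli as well. Their identifiability result assumes that the operator is known, that the state is observed on the whole friction boundary, and that the stick zone has measure zero. Burman, Kn\"oller, Oksanen and Rupp \cite{BKOR} recover a finite-dimensional threshold in a regularized law from interior values of the state. De Hoop, Lassas, Lu and Oksanen \cite{HLLO} recover the friction coefficient of a fault from elastic waves, and a Signorini obstacle is recovered from boundary measurements in \cite{HLLOZ}. The closest result known to us is due to C\^arstea, Lassas, Lu, Oksanen and Zhao \cite{CLLOZ}. They determine the obstacle in the classical obstacle problem from a single ray of Dirichlet data, by linearizing on the non-contact set and integrating in the amplitude. We use these two devices as well. In their elliptic result the operator is known, and the whole boundary flux is measured at each amplitude.

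Reductions of the data have also been studied for other equations. One sensor suffices for certain semilinear equations when all small inputs are available \cite{ST}. One input suffices for the fractional Calder\'on problem \cite{GRSU} and for certain wave problems \cite{HLO} when a whole field is observed. Finitely many generic measurements identify finite-dimensional analytic models \cite{Son,APSS}; see also \cite{Single} on single random measurements. We know of no earlier elliptic result in which one load profile and one scalar sensor determine a general interior coefficient in dimension $d\ge2$.

We prove such a result. Assume that the friction boundary is smooth and connected, that the operator is $-\Delta+1$ in a fixed neighbourhood of it, and that the load is bounded, nonnegative, and uniformly positive near it. Theorem~\ref{thm:main} states that, after almost every perturbation of the load from an explicit $C^k$ family, the curve determines any smooth positive friction coefficient and the Dirichlet-to-Neumann map on the friction boundary. Corollary~\ref{cor:gamma} deduces uniqueness for a $C^2$ isotropic stiffness equal to one near the whole boundary. Theorem~\ref{thm:stab} gives conditional H\"older stability for the friction coefficient when the medium is known and the friction boundary is closed. The proof has three parts.
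\begin{itemize}
\item Transversality. The possible responses form a set of very small metric entropy. Mandache used such smallness to prove instability \cite{Man,KRSa}; here it is used to prove injectivity. By a covering argument in the tradition of the prevalent embedding theorems \cite{SYC,HK}, if two curves agree for a typical load, then the gradients of their difference with respect to the load are nearly linearly dependent.
\item Triangularity. The gradient at amplitude $t$ vanishes on the part of the boundary that still sticks in both models, and this part shrinks as $t$ grows. Near dependence of such a triangular family forces the two fronts to coincide. It also forces the difference of the two rates of displacement to vanish to infinite order at the front, and then near the whole friction boundary.
\item Reciprocity. Equality of the rates produces interior functionals that stay constant during the test. The same argument, applied to them, shows that their adjoint states vanish near the friction boundary. This gives equality of the Dirichlet-to-Neumann maps.
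\end{itemize}
The stick zone, which is excluded in \cite{MOZ}, is thus the source of the information. On the amplitudes for which it has measure zero, the curve is affine and carries only two numbers.

Section~\ref{sec:form} sets up the problem and defines the random load. Section~\ref{sec:front} describes the evolution of the stick zone, and Section~\ref{sec:trans} contains the transversality argument. The main theorems are stated and proved in Section~\ref{sec:ident}, and Section~\ref{sec:concl} discusses their scope. A unique continuation lemma is proved in the appendix.

\section{Formulation of the Forward and Inverse Problems}\label{sec:form}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$ and outer normal $\nu$. Let $\Gf\subset\Gamma$ be nonempty, connected and relatively open, and assume that $\Gamma$ is $C^\infty$ near each point of $\Gf$. The case $\Gf=\Gamma$ is allowed. Put
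\[
V:=\{v\in H^1(\Omega): v=0\text{ a.e.\ on }\Gamma\setminus\Gf\},\qquad
\Omega_\delta:=\{x\in\Omega:\dist(x,\Gf)<\delta\}.
\]
We fix $\delta>0$ and a connected open set $U$ with $\Omega_{2\delta}\subset U\subset\Omega$. This is the region in which the material is known.

\subsection{The Direct Problem}

For an integer $R\ge1$, let $\mathcal M_R$ be the set of bilinear forms
\[
a(u,v)=\int_\Omega (A\nabla u\cdot\nabla v+quv)
\]
with $A,q$ measurable, $A$ symmetric, $R^{-1}\Id\le A\le R\,\Id$, $0\le q\le R$, and $A=\Id$, $q=1$ in $U$. These forms are uniformly coercive on $H^1(\Omega)$. A \emph{medium} is an element of some $\mathcal M_R$, and $a_0$ is the medium with $A\equiv\Id$, $q\equiv1$.

For an integer $r\ge2$, let $\mathcal G_{r,R}$ be the set of positive functions on $\Gf$ having an extension of norm at most $R$ in $C^r(\R^d)$. A \emph{smooth friction coefficient} is a positive function on $\Gf$ with an extension in $C^\infty(\R^d)$. For every $r$ it belongs to some $\mathcal G_{r,R}$.

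\medskip\noindent\textbf{Problem $(P)$.} \emph{Given $a$, $g$ and $f\in L^2(\Omega)$, find $u=u[f,g]\in V$ such that}
\begin{equation}\label{eq:VI}
a(u,v-u)+\int_{\Gf}g\,(|v|-|u|)\ge\int_\Omega f(v-u)\qquad\forall v\in V.
\end{equation}
We recall some standard facts \cite{DL,Glo}. The solution exists and is unique. It has a multiplier $\lambda=-\partial_\nu u\in L^\infty(\Gf)$ with
\begin{equation}\label{eq:mult}
a(u,v)+\int_{\Gf}\lambda v=\int_\Omega fv\quad\forall v\in V,\qquad |\lambda|\le g,\qquad\lambda u=g|u|,
\end{equation}
and, uniformly for $a\in\mathcal M_R$,
\begin{equation}\label{eq:lip}
\|u[f,g]-u[\tilde f,\tilde g]\|_V\le C\big(\|f-\tilde f\|_{L^2(\Omega)}+\|g-\tilde g\|_{L^2(\Gf)}\big).
\end{equation}
The solution attains the maximum $\mathcal W[f]:=\max_{v\in V}\{\int_\Omega fv-\frac12a(v,v)-\int_{\Gf}g|v|\}$. Comparing the two maximizers and using \eqref{eq:lip} gives
\begin{equation}\label{eq:energy}
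0\le\mathcal W[f+\zeta]-\mathcal W[f]-\int_\Omega\zeta\,u[f,g]\le C\|\zeta\|_{L^2(\Omega)}^2.
\end{equation}

A function $z\in H^1(\Omega)$ is \emph{$a$-harmonic} if $a(z,\cdot)=0$ on $H_0^1(\Omega)$. Two media \emph{have the same Dirichlet-to-Neumann map on $\Gf$} if $a_1(z_1,v)=a_2(z_2,v)$ for all $v\in V$ whenever $z_i\in V$ is $a_i$-harmonic and $z_1=z_2$ on $\Gamma$. Replacing $V$ by $H^1(\Omega)$ defines equality of the maps on $\Gamma$.

\subsection{The Inverse Problem}

For a fixed load $f$ and $t\ge0$ we write $u_t:=u[tf,g]$, denote its multiplier by $\lambda_t$, and set
\begin{equation}\label{eq:curve}
m(t):=\int_\Omega fu_t,\qquad W(t):=\mathcal W[tf]=\int_0^tm(s)\,ds .
\end{equation}
The last equality follows from \eqref{eq:energy}. We call $m$ the \emph{force--displacement curve} of $(a,g)$.

\medskip\noindent\textbf{Problem $(IP)$.} \emph{Given $f$ and $m$, find $g$ and the Dirichlet-to-Neumann map of $a$.}

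\medskip
We now define the loads. Fix an integer $k\ge0$ and $f_0\in L^\infty(\Omega)$ with $f_0\ge0$ in $\Omega$ and $f_0\ge2c_0>0$ in $\Omega_\delta$. For example, $f_0\equiv1$ is admissible. Let $\chi\in C_c^\infty(\R^d)$ equal $1$ near $\overline{\Gf}$ and have support in $\{\dist(\cdot,\Gf)<\delta\}$. Let $(\varphi_n)_{n\ge1}$ be the real orthonormal trigonometric basis of an open cube containing $\overline\Omega$, ordered by increasing frequency.

We need one further function. Let $d_\Gamma=\dist(\cdot,\Gamma)$, and take a ball centred on $\Gf$ so small that $\chi=1$ on it and $d_\Gamma$ is smooth on its intersection with $\overline\Omega$. Choose $\eta_*\in C^{k+2}(\R^d)$ supported in this ball, with $\eta_*|_{\Gf}\notin C^\infty(\Gf)$, and put $f_*:=(1-\Delta)(\eta_*d_\Gamma)$ in $\Omega$.

Equip $\Xi:=[-1,1]^{\{0,1,2,\dots\}}$ with the product $\mathbb P$ of the uniform distributions, and define
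\begin{equation}\label{eq:load}
f_\xi:=f_0+\sigma\Big(\xi_0f_*+\chi\sum_{n\ge1}n^{-k-2}\xi_n\varphi_n\Big),\qquad\xi\in\Xi .
\end{equation}
The series converges in $C^k$, since $\|\varphi_n\|_{C^k}\le Cn^{k/d}$. The number $\sigma>0$ is arbitrary, subject to $|f_\xi-f_0|\le c_0$ for all $\xi$. Thus $f_\xi-f_0$ vanishes outside $\Omega_\delta$, and $f_\xi\ge c_0$ in $\Omega_\delta$. From now on $f=f_\xi$, and constants may depend on all the objects fixed in this section.

\section{Evolution of the Stick Zone}\label{sec:front}

\subsection{The Slip Time}

For a nonnegative load the solution of \eqref{eq:VI} is nonnegative, because replacing $v$ by $|v|$ does not decrease the functional defining $\mathcal W$. Testing the two inequalities with the minimum and the maximum of the two solutions then gives
\[
u[f,g]\le u[\tilde f,\tilde g]\qquad\text{if }0\le f\le\tilde f\text{ and }g\ge\tilde g .
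\]
Hence both $u_t$ and $u_t/t=u[f,g/t]$ are nondecreasing in $t$. Let $w\in H^1_0(\Omega)$ solve $a(w,v)=\int_\Omega fv$ for $v\in H^1_0(\Omega)$. The maximum principle gives
\begin{equation}\label{eq:mono}
u_t-u_s\ge(t-s)w\ge0\qquad(0\le s\le t).
\end{equation}

We use the following classical theorem \cite{Ura}; see also \cite{KRSh}. Consider the Signorini problem with zero obstacle on the flat face of a half-ball, for an elliptic operator in divergence form with smooth coefficients and a bounded right-hand side. Then $H^1$ solutions are $C^{1,\alpha}$ on a smaller closed half-ball, for some $\alpha\in(0,1)$ depending only on the operator. The norm is controlled by the $H^1$ norm of the solution and the supremum of the right-hand side.

Define the \emph{slip time} by $T(x):=\inf\{t\ge0:u_t(x)>0\}$ for $x\in\Gf$. Sets such as $\{T<t\}$ are always subsets of $\Gf$.

\begin{lemma}\label{lem:T}
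Let $K\subset\Gf$ be compact. There are a neighbourhood $\mathcal O$ of $K$ in $\overline\Omega$ and $\alpha\in(0,1)$, depending only on $\Omega$ and $K$, with the following property. Put $\beta=1+1/\alpha$. For each $R$ and $t_*$ there are $c,C>0$ such that, for all $a\in\mathcal M_R$, $g\in\mathcal G_{2,R}$, $\xi\in\Xi$, $0\le t\le t_*$ and $x,y\in K$:
\begin{enumerate}
\item[(i)] $\|u_t\|_{C^{1,\alpha}(\mathcal O)}\le C$;
\item[(ii)] $0<T(x)\le C$, with a bound independent of $t_*$;
\item[(iii)] if $t\le T(x)$, then $u_t(x)=0$ and $g(x)-\lambda_t(x)\ge c\,(T(x)-t)$;
\item[(iv)] if $t\ge T(x)$, then $\lambda_t(x)=g(x)$ and $u_t(x)\ge c\,(t-T(x))^\beta$;
\item[(v)] $|T(x)-T(y)|\le C|x-y|^{1/\beta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Near $K$, the state solves a Neumann problem with bounded data, so it is bounded. The function $z=u_t-g\,d_\Gamma$ has bounded Laplacian there, and satisfies $z\ge0$, $\partial_\nu z\ge0$, $z\,\partial_\nu z=0$ on $\Gf$. Flattening the boundary and applying the quoted theorem gives (i). By \eqref{eq:lip} and interpolation, $u_t(x)$ and $\lambda_t(x)$ are continuous in $t$. This yields the equalities in (iii) and (iv). It also yields $T(x)>0$, since $\lambda_0=0<g$.

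In an interior tangent ball contained in $\Omega_\delta$, compare $w$ with the solution of $(1-\Delta)z=c_0$ that vanishes on the sphere. With \eqref{eq:mono} we obtain $c,\rho_0>0$, independent of $t_*$, such that
\begin{equation}\label{eq:hopf}
(u_t-u_s)(x-\rho\nu(x))\ge c\,(t-s)\rho\qquad(x\in K,\ 0\le\rho\le\rho_0,\ s\le t).
\end{equation}
If $s\le t\le T(x)$, the left side vanishes at $\rho=0$, so $\lambda_t(x)-\lambda_s(x)\ge c(t-s)$. As $\lambda_t\le g$, this proves (ii) and (iii).

If $t\ge s=T(x)$, the function $u_t-u_s$ has value $u_t(x)$ and zero normal derivative at $x$. Hence (i) and \eqref{eq:hopf} give $u_t(x)\ge c(t-s)\rho-C\rho^{1+\alpha}$. Taking for $\rho$ a small multiple of $(t-s)^{1/\alpha}$ proves (iv). Finally, if $t=T(y)\ge T(x)$, then $c(t-T(x))^\beta\le u_t(x)-u_t(y)\le C|x-y|$, which is (v).
\end{proof}

We shall combine (i) with the interpolation inequality
\begin{equation}\label{eq:interp}
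\max_K\,(|v|+|\nabla v|)\le C\|v\|_{C^{1,\alpha}(\mathcal O)}^{1-\omega}\|\chi v\|_{L^2(\Omega)}^{\omega},\qquad\omega=\frac{\alpha}{1+\alpha+d/2}.
\end{equation}

\subsection{Linearization at Almost Every Amplitude}

Let $V_t$ be the closure in $V$ of the set of those $v\in V$ for which $|v|\le Cu_t$ a.e.\ on $\Gf$ with some constant $C$. These subspaces increase with $t$ and contain $H^1_0(\Omega)$. Their elements vanish a.e.\ on $\{T\ge t\}$. Moreover, $V_t$ contains
\[
\mathcal D_t:=\{\psi\in C^\infty(\overline\Omega):\ \operatorname{supp}\psi\text{ is a compact subset of }U\cup\{T<t\}\}.
\]
For $\ell\in V^*$, define the \emph{adjoint state} $p^\ell_t\in V_t$ by
\begin{equation}\label{eq:adj}
a(p_t^\ell,v)=\ell(v)\qquad\forall v\in V_t.
\end{equation}
It is the $a$-orthogonal projection of a fixed vector onto $V_t$. With $\|v\|_a^2=a(v,v)$ we therefore have
\begin{equation}\label{eq:pyth}
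\|p^\ell_t-p^\ell_s\|_a^2=\|p^\ell_t\|_a^2-\|p^\ell_s\|_a^2\qquad(s\le t).
\end{equation}
Linearizations of this type go back to Mignot \cite{Mig}. We need a remainder of power order.

\begin{lemma}\label{lem:lin}
Fix $a$, $g$, $\xi$ and $\ell$. For almost every $t>0$ there is $C_t$ such that
\[
\Big|\ell\big(u[t(f+\zeta),g]-u_t\big)-t\int_\Omega\zeta p^\ell_t\Big|\le C_th^{3/2}\qquad\text{whenever }|\zeta|\le hf,\ h\le\tfrac12 .
\]
Moreover, the derivative $\dot u_t$ of $t\mapsto u_t$ equals $p^f_t$ for almost every $t$, where $f$ stands for the functional $v\mapsto\int_\Omega fv$.
\end{lemma}

\begin{proof}
Let $t>0$ be a point of differentiability of the monotone function $s\mapsto\|p^\ell_s\|_a^2$, and put $t_\pm=(1\pm h)t$. By \eqref{eq:pyth}, $\|p^\ell_{t_\pm}-p^\ell_t\|_a\le C_th^{1/2}$.

Let $\tilde u=u[t(f+\zeta),g]$ and $y=\tilde u-u_t$. Both $u_t$ and $\tilde u$ lie between $u_{t_-}$ and $u_{t_+}$, so $y\in V_{t_+}$. Both multipliers equal $g$ where $u_{t_-}>0$, so \eqref{eq:mult} gives $a(y,v)=t\int_\Omega\zeta v$ for $v\in V_{t_-}$. Consequently
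\[
\ell(y)=a(p^\ell_{t_+},y)=t\int_\Omega\zeta p^\ell_{t_-}+a(p^\ell_{t_+}-p^\ell_{t_-},y).
\]
Since $\|y\|_V\le Cth$, the estimate follows.

Taking $\zeta=\pm hf$ gives $\frac{d}{dt}\ell(u_t)=\int_\Omega fp^\ell_t=\ell(p^f_t)$ for almost every $t$. The Lipschitz map $t\mapsto u_t\in V$ is differentiable almost everywhere. Letting $\ell$ run through a countable dense set proves the last assertion.
\end{proof}

\section{Metric Entropy and Transversality}\label{sec:trans}

\subsection{Entropy of the Signals}

Put $|v|_*^2:=\int_{\Omega\setminus U}(|\nabla v|^2+v^2)$. Let $I\subset[0,\infty)$ be a compact interval with rational endpoints. We denote by $\mathcal F(I,r,R)$ the set of maps $F:\Xi\to C(I)$, called \emph{signals}, of either of the forms
\begin{equation}\label{eq:signals}
F(\xi)(t)=m_1(t)-m_2(t),\qquad F(\xi)(t)=\ell(u_t)-\kappa .
\end{equation}
Here $m_1$, $m_2$ and $u_t$ are computed with the load $f_\xi$ from arbitrary fixed pairs in $\mathcal M_R\times\mathcal G_{r,R}$. The functional $\ell$ and the number $\kappa$ do not depend on $\xi$, and satisfy $|\ell(v)|\le R|v|_*$ and $|\kappa|\le R$. Signals are continuous by \eqref{eq:lip}. We write $\|\cdot\|$ for the norm of $C(I)$, and measure distances between signals by $\sup_\xi\|F(\xi)-\tilde F(\xi)\|$.

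\begin{lemma}\label{lem:entropy}
For $0<\eps<1/2$, the set $\mathcal F(I,r,R)$ is a union of at most $\exp(C\eps^{-d/r})$ subsets of diameter at most $\eps$, where $C=C(I,r,R)$.
\end{lemma}

\begin{proof}
The set $\mathcal G_{r,R}$ has a covering of this size in the uniform norm \cite{KT}, and $\kappa$ contributes a factor $C/\eps$. By \eqref{eq:lip}, it remains to cover the pairs $(a,\ell)$, uniformly in $g$.

Let $\mathcal H=\R\times L^2(\Omega_\delta)\times L^2(\Gf)$. An element $\mu=(s,\zeta,\lambda)$ acts on $V$ by $\mu(v)=\int_\Omega(sf_0+\zeta)v+\int_{\Gf}\lambda v$. Let $G_a\mu\in V$ solve $a(G_a\mu,\cdot)=\mu$, and put
\[
B_a(\mu,\mu')=\mu'(G_a\mu),\qquad L_{a,\ell}(\mu)=\ell(G_a\mu).
\]
The form $B_a$ is symmetric.

\emph{Step 1: a subspace that hardly reaches $\Omega\setminus U$.} We iterate Caccioppoli's inequality as in \cite{BH,KRSa}. Fix $j\ge1$. Let $\theta_0=1$. For $1\le i\le j$, let $\theta_i$ be the piecewise linear function of $\dist(\cdot,\Gf)$ that rises from $0$ to $1$ between the distances $\delta(1+(i-1)/j)$ and $\delta(1+i/j)$. If $\mu=(0,\zeta,\lambda)$ and $v=G_{a_0}\mu$, then $a_0(v,\theta_i^2v)=0$, whence
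\[
\|\theta_iv\|_{H^1}=\|v\nabla\theta_i\|_{L^2}\le(j/\delta)\|\theta_{i-1}v\|_{L^2}.
\]
By extension to a cube and Fourier truncation, $V$ has a closed subspace of codimension at most $Cj^d$ on which $\|\cdot\|_{L^2}\le\frac{\delta}{2j}\|\cdot\|_{H^1}$. Require that $s=0$ and that $\theta_0v,\dots,\theta_{j-1}v$ lie in this subspace. This defines a closed subspace $\mathcal H_j\subset\mathcal H$ of codimension at most $Cj^{d+1}$, on which $|G_{a_0}\mu|_*\le C2^{-j}\|\mu\|_{\mathcal H}$.

\emph{Step 2: covering the linear responses.} Since $a(G_a\mu-G_{a_0}\mu,v)=(a_0-a)(G_{a_0}\mu,v)$, we have $\|G_a\mu-G_{a_0}\mu\|_V\le C|G_{a_0}\mu|_*$. Thus $B_a-B_{a_0}$ has norm $O(2^{-j})$ when either argument is restricted to $\mathcal H_j$, and so does $L_{a,\ell}|_{\mathcal H_j}$. The pairs $(B_a,L_{a,\ell})$ therefore lie within $C2^{-j}$ of a bounded subset of an affine space of dimension at most $Cj^{2d+2}$. They can be covered by $\exp(Cj^{2d+3})$ sets of diameter $C2^{-j}$.

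\emph{Step 3: passage to the inequality.} Suppose that $(a,\ell)$ and $(\tilde a,\tilde\ell)$ fall in one of these sets, and consider their states for the same $g$, $\xi$ and $t\in I$. Then $u_t=G_a\mu$ with $\mu=(t,t(f_\xi-f_0),-\lambda_t)$, and similarly $\tilde u_t=G_{\tilde a}\tilde\mu$. Both $\mu$ and $\tilde\mu$ are bounded in $\mathcal H$. For $\pi=\mu-\tilde\mu$, the friction law in \eqref{eq:mult} gives $\pi(u_t-\tilde u_t)\le0$, that is,
\[
\|G_a\pi\|_a^2=B_a(\pi,\pi)\le(B_{\tilde a}-B_a)(\tilde\mu,\pi)\le C2^{-j}.
\]
Since $\ell(u_t)=L_{a,\ell}(\mu)$ and $m(t)=B_a(\mu,(1,f_\xi-f_0,0))$, both quantities differ from their counterparts by at most $C2^{-j/2}$. Taking $j$ of order $\log(1/\eps)$ completes the proof.
\end{proof}

\subsection{Near Dependence of Gradients}

Fix a signal $F$ and $\xi\in\Xi$. We say that $v\in V$ is \emph{$R$-visible} if $\|v\|_V\le R$ and
\begin{equation}\label{eq:visible}
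\Big|\int_\Omega(f_{\xi'}-f_\xi)v\Big|\le R\|F(\xi')-F(\xi)\|+R\|f_{\xi'}-f_\xi\|_\infty^{3/2}\qquad\forall\xi'\in\Xi .
\end{equation}
We call $v$ \emph{visible} if it is $R$-visible for some $R$. Visible functions form a vector space. Up to a change of $R$, it is enough to check \eqref{eq:visible} for $\|f_{\xi'}-f_\xi\|_\infty\le c_0/2$. The classes $\mathcal F(I,r,R)$ increase with $R$, so we may always use one value of $R$ for both purposes. Set
\[
b:=\frac1{30d(k+3)},\qquad N=N(\eps,r):=\lceil\eps^{-2d/r}\rceil .
\]

\begin{proposition}\label{prop:trans}
There is a set $\Xi_*\subset\Xi$ of full measure with the following property. For $\xi\in\Xi_*$ and all $I,r,R$ there is $\eps_0>0$ such that, if $0<\eps<\eps_0$, $F\in\mathcal F(I,r,R)$ and $\|F(\xi)\|\le\eps$, then every finite family of at least $N$ $R$-visible functions $v_i$ satisfies
\begin{equation}\label{eq:dep}
\min_{|c|_1=1}\Big\|\chi\sum_ic_iv_i\Big\|_{L^2(\Omega)}\le2\eps^b .
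\end{equation}
\end{proposition}

\begin{proof}
There are countably many triples $(I,r,R)$, so we fix one. Throughout, $\eps$ is small in terms of this triple. Call $\xi$ \emph{$\eps$-bad} if there are $F$ with $\|F(\xi)\|\le\eps$ and $R$-visible $v_1,\dots,v_N$ such that $\|\chi\sum c_iv_i\|_{L^2}\ge\eps^b|c|_1$ for all $c\in\R^N$. It suffices to show that almost every $\xi$ is $\eps$-bad for only finitely many dyadic $\eps$. Rounding $\eps$ up to a dyadic number then gives \eqref{eq:dep}.

\emph{Step 1: choice of $N$ coordinates.} Let $\xi$ be $\eps$-bad. Extension by zero maps $H^1(\Omega)$ boundedly into $H^{1/4}(\R^d)$, so
\[
\sum_{n>n_0}\Big|\int_\Omega\chi\varphi_nv\Big|^2\le Cn_0^{-1/(2d)}\|v\|_V^2 .
\]
Take $n_0=\lceil\eps^{-5db}\rceil$. By Parseval's identity, the $N\times n_0$ matrix $M_{in}=\int_\Omega\chi\varphi_nv_i$ satisfies $|M^\top c|_2\ge\frac12\eps^b|c|_1$. In particular it has rank $N$. Choose a set $J$ of $N$ columns for which $|\det M_J|$ is maximal. By Cramer's rule, every column of $M$ is a combination of these with coefficients in $[-1,1]$. Hence $|M_J^\top c|_1\ge|M^\top c|_\infty\ge\frac12n_0^{-1/2}\eps^b|c|_1$, and by duality
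\[
|M_Jy|_\infty\ge\tfrac12n_0^{-1/2}\eps^b|y|_\infty\qquad\forall y\in\R^J .
\]
Let $\xi'$ differ from $\xi$ only in the coordinates $J$, and put $\rho=|\xi'-\xi|_\infty$. Apply the last inequality to $y_n=\sigma n^{-k-2}(\xi'_n-\xi_n)$ and use \eqref{eq:visible}. Since $b+5db(k+3)<1/5$ and $\|f_{\xi'}-f_\xi\|_\infty\le C\rho$, we obtain
\begin{equation}\label{eq:expand}
\eps^{1/5}\rho\le\|F(\xi')-F(\xi)\|+C\rho^{3/2}.
\end{equation}

\emph{Step 2: the measure estimate.} Choose one signal $F_0$ in each set of the covering of Lemma~\ref{lem:entropy}, and let $Z=\{\xi:\|F_0(\xi)\|\le2\eps\}$. Let $Z_J$ be the set of those $\xi\in Z$ for which no $\xi'\in Z$ agrees with $\xi$ outside $J$ and satisfies $\eps^{3/4}\le|\xi'-\xi|_\infty\le\eps^{1/2}$. It is a difference of two compact sets, hence measurable.

A bad $\xi$ belongs to $Z_J$, for the $J$ of Step~1 and the $F_0$ that represents $F$. Indeed, $\xi\in Z$, and a point $\xi'$ as above would satisfy $\|F(\xi')-F(\xi)\|\le4\eps$. Then \eqref{eq:expand} would give $\eps^{1/5}\le C\eps^{1/4}$, which is false.

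Fix the coordinates outside $J$, and divide $[-1,1]^J$ into equal cubes with side between $\frac12\eps^{1/2}$ and $\eps^{1/2}$. The slice of $Z_J$ meets each cube in a set of $\ell^\infty$-diameter at most $\eps^{3/4}$. By Fubini's theorem, $\mathbb P(Z_J)\le(2\eps^{1/4})^N$. There are at most $n_0^N$ sets $J$, and $n_0\le2\eps^{-1/18}$. So the bad points lie in a set of measure at most
\[
\exp(C\eps^{-d/r})\,(2n_0\eps^{1/4})^N\le\exp(CN^{1/2}-N).
\]
These numbers are summable over dyadic $\eps$, and the Borel--Cantelli lemma applies.
\end{proof}

\subsection{Triangular Families}

A triangular matrix with a sizeable diagonal can have an exponentially large inverse. The next proof avoids this difficulty by passing to a submatrix.

\begin{proposition}\label{prop:tri}
In the situation of Proposition~\ref{prop:trans}, let $0<\omega\le1$ and $r\ge12d/(b\omega)$. Let $v_1,\dots,v_{2N}$ be $R$-visible. Let $\phi_1,\dots,\phi_{2N}$ be linear functionals on their span such that
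\[
|\phi_l(v)|\le R\|\chi v\|_{L^2(\Omega)}^\omega\qquad\text{whenever }v=\textstyle\sum c_iv_i,\ |c|_1\le1 .
\]
If the matrix $(\phi_l(v_i))$ is triangular, then $\min_i|\phi_i(v_i)|\le C\eps^{b\omega/4}$, with $C=C(R)$.
\end{proposition}

\begin{proof}
After dividing the functionals by a constant, we may assume that all entries have modulus at most $1$. Suppose that $\theta=\min_i|\phi_i(v_i)|>0$, and let $D_n$ be the largest modulus of a minor of order $n$. Then $D_{2N}\ge\theta^{2N}$ and $D_N\le N^N$. Hence $D_n/D_{n-1}\ge\theta^2/N$ for some $n$ with $N<n\le2N$. By Cramer's rule, a submatrix attaining $D_n$ has an inverse with entries bounded by $N/\theta^2$. Every combination $v$ of the corresponding $n$ functions with $|c|_1=1$ therefore satisfies $\max_l|\phi_l(v)|\ge\theta^2/(4N^3)$. By \eqref{eq:dep}, $\theta^2\le CN^3\eps^{b\omega}\le C\eps^{b\omega/2}$.
\end{proof}

\section{Identifiability and Stability Analysis}\label{sec:ident}

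Given two pairs $(a_i,g_i)$, $i=1,2$, we mark the associated objects by the index $i$ and put
\[
e_t:=u^1_t-u^2_t .
\]

\subsection{Recovery of the Slip Times}

\begin{lemma}\label{lem:vis}
Let $(a_i,g_i)\in\mathcal M_R\times\mathcal G_{2,R}$, let $F$ be the signal $m_1-m_2$ on $[0,t_*]$, and let $\xi\in\Xi$. Then $e_t$ is $C(R,t_*)$-visible for every $t\in[0,t_*]$, and $\dot e_t$ is visible for almost every $t\in[0,t_*]$.
\end{lemma}

\begin{proof}
Let $\zeta=f_{\xi'}-f_\xi$, and mark by a tilde the quantities computed with $f_{\xi'}$. By \eqref{eq:energy},
\[
\Big|\tilde W_i(t)-W_i(t)-t\int_\Omega\zeta u^i_t\Big|\le Ct^2\|\zeta\|_\infty^2 .
\]
Subtracting, using \eqref{eq:curve} and dividing by $t$ proves the first assertion. Next, $|\zeta|\le c_0^{-1}\|\zeta\|_\infty f$. So Lemma~\ref{lem:lin} and \eqref{eq:lip} give, for almost every $t$,
\[
\tilde m_i(t)-m_i(t)=\int_\Omega\zeta u^i_t+\int_\Omega(f+\zeta)(\tilde u^i_t-u^i_t)=\int_\Omega\zeta\,(u^i_t+t\dot u^i_t)+O(\|\zeta\|_\infty^{3/2}).
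\]
Thus $e_t+t\dot e_t$ is visible, and hence so is $\dot e_t$.
\end{proof}

\begin{proposition}\label{prop:fronts}
Let $K\subset\Gf$ be compact and path-connected. There are $r_0\ge2$ and $\vartheta_0>0$, depending only on $\Omega$, $K$ and $k$, with the following property. Given $R$, let $t_*$ be a rational upper bound for all slip times on $K$, as in Lemma~\ref{lem:T}(ii). For every $\xi\in\Xi_*$ there is $C$ such that
\[
\max_K|T_1-T_2|\le\min_K|T_1-T_2|+C\|m_1-m_2\|_{C([0,t_*])}^{\vartheta_0}
\]
for all $(a_i,g_i)\in\mathcal M_R\times\mathcal G_{r_0,R}$.
\end{proposition}

\begin{proof}
Take $\beta$ from Lemma~\ref{lem:T} and $\omega$ from \eqref{eq:interp}. It suffices to prove the estimate with $\eps^{\vartheta_0}$ in place of the last factor, for all sufficiently small $\eps>0$ with $\|m_1-m_2\|\le\eps$. Put
\[
\vartheta_0=\frac{b\omega}{10\beta},\qquad r_0=\lceil2d/\vartheta_0\rceil,\qquad h=\eps^{2\vartheta_0},\qquad N=N(\eps,r_0).
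\]
Then $Nh\le2\eps^{\vartheta_0}$ and $h^\beta=\eps^{b\omega/5}$. By Lemma~\ref{lem:vis}, Lemma~\ref{lem:T}(i) and \eqref{eq:interp}, Proposition~\ref{prop:tri} applies, with a larger $R$, to the functions $e_t$ and $e_{t_*}-e_t$ and to the functionals $v\mapsto v(x)$ and $v\mapsto\partial_\nu v(x)$, $x\in K$. For small $\eps$ it shows that no triangular matrix of order $2N$ formed from them has all its diagonal entries of modulus at least $ch^\beta$.

Let $T_-=\min(T_1,T_2)$, $T_+=\max(T_1,T_2)$ and $K_h=\{x\in K:T_+(x)-T_-(x)\ge h\}$.

Suppose that $x_1,\dots,x_{2N}\in K_h$ satisfy $T_-(x_{i+1})\ge T_-(x_i)+h$, and put $t_i=T_-(x_i)+h$. Then $e_{t_i}(x_l)=0$ for $l>i$. At $x_i$, one of the two states vanishes and the other is at least $ch^\beta$. This is a matrix of the excluded kind.

Suppose instead that $T_+(x_{i+1})\ge T_+(x_i)+h$, and put $t_i=T_+(x_i)-h$. On $K$ we have
\[
-\partial_\nu(e_{t_*}-e_{t_i})=(g_1-\lambda^1_{t_i})-(g_2-\lambda^2_{t_i}).
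\]
At $x_l$ with $l<i$, both brackets vanish. At $x_i$, one vanishes and the other is at least $ch\ge ch^\beta$. This is excluded as well.

Hence neither $T_-(K_h)$ nor $T_+(K_h)$ contains an interval of length $2Nh$. Along any path in $K_h$, the function $|T_1-T_2|=T_+-T_-$ thus varies by at most $4Nh$. If $K_h$ is empty there is nothing to prove. Otherwise, follow a path in $K$ from a maximum point of this function to a minimum point, and stop early if its value reaches $h$. We obtain $\max_K|T_1-T_2|\le\min_K|T_1-T_2|+h+4Nh$.
\end{proof}

\subsection{Vanishing of Visible Solutions}

\begin{proposition}\label{prop:vanish}
Let $\xi\in\Xi_*$, and let $F$ be a signal formed with smooth friction coefficients such that $F(\xi)=0$. Let $T$ be the slip time of some pair under the load $f_\xi$, and let $E\subset(\inf T,\sup T)$. Suppose that for each $t\in E$ we are given a visible function $v_t$ with
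\begin{equation}\label{eq:mixed}
v_t=0\ \text{ a.e.\ on }\{T\ge t\},\qquad a_0(v_t,\psi)=0\quad\forall\psi\in\mathcal D_t .
\end{equation}
Then $v_t=0$ in $U$ for almost every $t\in E$.
\end{proposition}

\begin{proof}
\emph{Step 1: decay at the front.} Splitting $E$ into countably many sets, we may assume that the visibility constants are bounded. We claim that, for almost every $t\in E$,
\begin{equation}\label{eq:flat}
\|v_t\|_{L^2(\{T>t-h\})}=O(h^n)\quad\text{as }h\to0,\qquad\text{for every }n\ge1 .
\end{equation}
Fix $n$, and choose $r>32dn/b$. The signal $F$ lies in some class $\mathcal F(I,r,R)$. For small $h$ put $\eps=h^{r/(4d)}$, so that $N=\lceil h^{-1/2}\rceil$. Let $E_h$ be the set of those $t\in E$ for which the norm in \eqref{eq:flat} exceeds $h^n$.

Suppose that $E_h$ contains $t_1<\dots<t_{2N}$ with gaps at least $h$. Let $\phi_l$ be the scalar product in $L^2(\{T>t_l-h\})$ with the normalized restriction of $v_{t_l}$. The trace inequality gives $|\phi_l(v)|^2\le C\|\chi v\|_{L^2(\Omega)}\|v\|_V$. By \eqref{eq:mixed}, $\phi_l(v_{t_i})=0$ for $i<l$. Proposition~\ref{prop:tri} with $\omega=1/2$ yields $h^n\le Ch^{br/(32d)}$, which is false for small $h$. Thus $E_h$ has outer measure at most $4Nh\le8h^{1/2}$. Summing over dyadic $h$ and applying the Borel--Cantelli lemma proves \eqref{eq:flat}.

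\emph{Step 2: smoothness across the front.} Fix $t$ satisfying \eqref{eq:flat}, and write $v=v_t$ and $S=\{T<t\}$. The set $S$ is open, nonempty and different from $\Gf$. Since $\Gf$ is connected, $S$ has a relative boundary point $x_0\in\Gf$.

Let $x\in S$ be close to $x_0$, and let $\rho=\dist(x,\Gf\setminus S)$. In $B_\rho(x)\cap\Omega$, the function $v$ solves $\Delta v=v$ with zero Neumann data on $\Gamma$. Its derivatives of order $j$ are therefore $O(\rho^{-j-d/2})$ in $B_{\rho/2}(x)\cap\overline\Omega$. By Lemma~\ref{lem:T}(v), $B_\rho(x)\cap\Gamma\subset\{T>t-C\rho^{1/\beta}\}$. So the $L^2$ norm of $v$ on this set is $O(\rho^n)$ for every $n$. By interpolation, each tangential derivative of $v$ at $x$ is $O(\rho^n)$ for every $n$, uniformly in $x$.

The trace of $v$ vanishes outside $S$. It is therefore $C^\infty$ near $x_0$, and all its derivatives vanish outside $S$. By regularity for the Dirichlet problem, $v$ is $C^\infty$ up to the boundary near $x_0$.

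\emph{Step 3: unique continuation.} We have $\partial_\nu v=0$ on the open set $S$, whose closure contains $x_0$. So both Cauchy data of $v$ vanish to infinite order at $x_0$. By the equation, all derivatives of $v$ vanish at $x_0$. Moreover, $v\,\partial_\nu v=0$ and $(\partial_\nu v)\nabla_\Gamma v=0$ on $\Gf$ near $x_0$. Lemma~\ref{lem:ucp} in the appendix shows that $v=0$ near $x_0$. Since $v$ is analytic in the connected set $U$, it vanishes in $U$.
\end{proof}

\subsection{Identifiability of the Friction Coefficient and the Medium}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:form}, almost every load $f_\xi$ has the following property. Let $a_1,a_2$ be any two media and $g_1,g_2$ any two smooth friction coefficients. If
\[
m_1(t)=m_2(t)\qquad\text{for all }t\ge0,
\]
then $g_1=g_2$ on $\Gf$, and $a_1,a_2$ have the same Dirichlet-to-Neumann map on $\Gf$. If $\Omega\setminus U$ is compact, they have the same Dirichlet-to-Neumann map on all of $\Gamma$.
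\end{theorem}

\begin{proof}
\emph{Step 1: choice of the loads.} Let $w_\xi\in H^1_0(\Omega)$ solve $(1-\Delta)w_\xi=f_\xi$. Changing $\xi_0$ adds to $\partial_\nu w_\xi$ a nonzero multiple of $\eta_*$, which is not smooth on $\Gf$. The Borel set $\{\xi:\partial_\nu w_\xi\in C^\infty(\Gf)\}$ thus meets each line in the direction $\xi_0$ at most once, and is null. Fix $\xi\in\Xi_*$ outside it.

For this load, the slip time of a pair with smooth $g$ is never constant. Indeed, if $T\equiv t_0$, then $u_{t_0}=t_0w$ and $g=-t_0\partial_\nu w$. The difference $w-w_\xi$ solves the homogeneous equation in $U$ with zero trace, so it is smooth up to $\Gf$. Then $\partial_\nu w_\xi$ would be smooth.

\emph{Step 2: the slip times agree.} Applying Proposition~\ref{prop:fronts} to paths in $\Gf$ shows that $|T_1-T_2|$ is constant. By continuity we may assume that $T_2=T_1+c$ with $c\ge0$. Suppose that $c>0$. For $t\le\tau:=\inf T_2$ we have $u^2_t=tw_2$. Hence $m_1(t)/t=m_2(t)/t$ is constant on $(0,\tau]$. Since $u^1_t/t$ is nondecreasing, $f\ge0$, and $f>0$ in $\Omega_\delta$, the function $u^1_t/t$ is independent of $t\in(0,\tau]$ in $\Omega_\delta$. This is impossible at a boundary point with $0<T_1(x)<\tau$, and such points exist. So $T_1=T_2=:T$. By Step~1, the interval $E:=(\inf T,\sup T)$ is nonempty.

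\emph{Step 3: the rates agree.} By Lemma~\ref{lem:lin}, for almost every $t$ the rate $\dot u^i_t$ vanishes on $\{T\ge t\}$ and satisfies $a_0(\dot u^i_t,\psi)=\int_\Omega f\psi$ for $\psi\in\mathcal D_t$. Thus $\dot e_t$ satisfies \eqref{eq:mixed}. Lemma~\ref{lem:vis} and Proposition~\ref{prop:vanish}, applied for every rational $t_*$, give
\begin{equation}\label{eq:rates}
\dot u^1_t=\dot u^2_t\quad\text{in }U,\qquad\text{for almost every }t\in E .
\end{equation}
Let $X=V$ or, if $\Omega\setminus U$ is compact, $X=H^1(\Omega)$. A cutoff shows that every $v\in X$ is the sum of a function in $H^1_0(\Omega)$ and a function vanishing outside $U$. For the $t$ in \eqref{eq:rates} it follows that
\begin{equation}\label{eq:flux}
a_1(\dot u^1_t,v)=a_2(\dot u^2_t,v)\qquad\forall v\in X .
\end{equation}
Indeed, both sides equal $\int_\Omega fv$ for $v\in H^1_0(\Omega)$, and they agree by \eqref{eq:rates} when $v$ vanishes outside $U$.

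\emph{Step 4: the Dirichlet-to-Neumann maps agree.} Let $z\in X$ be $a_2$-harmonic, and define
\[
\ell(v):=a_1(z,v)-a_2(z,v).
\]
Then $|\ell(v)|\le C|v|_*$. By \eqref{eq:rates}, $\dot e_t\in H^1_0(\Omega)$. Hence \eqref{eq:flux} gives
\[
\ell(\dot u^1_t)=a_2(\dot u^2_t,z)-a_2(\dot u^1_t,z)=0\qquad\text{for almost every }t\in E.
\]
So $\ell(u^1_t)$ equals a constant $\kappa$ on $E$.

Keep $\ell$ and $\kappa$ fixed, and form the signal $\ell(u^1_t)-\kappa$ on a nondegenerate rational interval $I\subset E$. It vanishes at $\xi$. Proposition~\ref{prop:trans} holds for all signals simultaneously, so it does not matter that $\ell$ and $\kappa$ were chosen after $\xi$. By Lemma~\ref{lem:lin}, the adjoint states $p^\ell_t$ of the first pair are visible for almost every $t\in I$. They satisfy \eqref{eq:mixed}, because $\ell=0$ on $\mathcal D_t$. By Proposition~\ref{prop:vanish}, one of them, say $p$, vanishes in $U$.

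The identity $a_1(p,v)=\ell(v)$ holds for $v\in H^1_0(\Omega)$ by \eqref{eq:adj}. Both of its sides are zero when $v$ vanishes outside $U$. So it holds on $X$, which means that
\[
a_1(z-p,v)=a_2(z,v)\qquad\forall v\in X .
\]
Thus $z-p$ is the $a_1$-harmonic function with the trace of $z$, and the two maps agree.

\emph{Step 5: the friction coefficients agree.} Suppose that $y_1,y_2\in V$ have the same trace, and that $y_i-sw_i$ is $a_i$-harmonic for some $s\in\R$. By Step~4,
\[
a_1(y_1,v)-a_2(y_2,v)=s\,[a_1(w_1,v)-a_2(w_2,v)]\qquad\forall v\in V .
\]
Taking $y_i=\dot u^i_t$ and $s=1$, we see from \eqref{eq:flux} that the bracket vanishes. Both states have zero trace at $t=\inf T$. Integrating \eqref{eq:rates} therefore shows that they have the same trace for all $t\in\overline E$. Taking $y_i=u^i_t$ and $s=t$, and using \eqref{eq:mult}, we obtain $\lambda^1_t=\lambda^2_t$ for $t\in\overline E$. At $t=T(x)$ this reads $g_1(x)=g_2(x)$.
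\end{proof}

To pass to interior coefficients we use the following theorem: on a ball of $\R^d$, the Cauchy data of $-\Delta+Q$ determine $Q\in L^\infty$. See \cite{SU,NSU} for $d\ge3$ and \cite{Buk,BIY} for $d=2$.

\begin{corollary}\label{cor:gamma}
Let $\Omega\setminus U$ be compact, and let $f_\xi$ be as in Theorem~\ref{thm:main}. Suppose that two pairs with smooth friction coefficients have the same curve.
\begin{enumerate}
\item[(a)] If $A_i=\gamma_i\Id$ with $\gamma_i\in C^2(\overline\Omega)$, and $q_i\equiv1$, then $(\gamma_1,g_1)=(\gamma_2,g_2)$.
\item[(b)] If $A_i\equiv\Id$, then $(q_1,g_1)=(q_2,g_2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Extend the coefficients by $A=\Id$, $q=1$ to a ball containing $\overline\Omega$. By Theorem~\ref{thm:main}, a solution for one medium can be modified inside $\Omega$ to give a solution for the other. So the Cauchy data on the sphere agree, and (b) follows.

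In case (a), put $y_i=\sqrt{\gamma_i}$. Multiplication by $y_i$ transforms the equation into a Schr\"odinger equation with potential $Q_i=\Delta y_i/y_i+y_i^{-2}$. Hence $Q_1=Q_2=:Q$, and
\[
\Delta(y_1-y_2)=\big(Q+(y_1y_2)^{-1}\big)(y_1-y_2).
\]
Since $y_1=y_2$ in $U$, unique continuation gives $y_1=y_2$.
\end{proof}

\subsection{H\"older Stability of the Friction Coefficient}

\begin{theorem}\label{thm:stab}
In the setting of Section~\ref{sec:form}, assume that $\Gf$ is compact. There are an integer $r$ and $\vartheta>0$, depending only on $\Omega$, $\Gf$ and $k$, such that the following holds for almost every $\xi$. For every $R$ there are $t_*,C<\infty$ such that
\[
\|g_1-g_2\|_{L^\infty(\Gf)}\le C\max_{0\le t\le t_*}|m_1(t)-m_2(t)|^\vartheta
\]
whenever $a_1=a_2\in\mathcal M_R$ and $g_1,g_2\in\mathcal G_{r,R}$. The constant $C$ may depend on $\xi$.
\end{theorem}

\begin{proof}
Let $\xi\in\Xi_*$, and take $r=r_0$ and $t_*$ from Proposition~\ref{prop:fronts} with $K=\Gf$. Write $a=a_1=a_2$. It suffices to treat the case $\|m_1-m_2\|\le\eps$ with $0<\eps\le1$.

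We first bound $\tau:=\min|T_1-T_2|$. If $\tau>0$, connectedness allows us to assume that $T_2\ge T_1+\tau$. At $t=\min T_1+\tau$ we have $u^2_t=tw$. Since $w$ has zero trace, $W_2(t)$ is also the value at $tw$ of the functional maximized by $u^1_t$. Strong concavity gives
\[
t_*\eps\ge W_1(t)-W_2(t)\ge\tfrac12\|u^1_t-tw\|_a^2\ge c\|u^1_t\|_{L^2(\Gf)}^2\ge c\tau^{\beta(d+1)} .
\]
The last step holds because $u^1_t$ is Lipschitz on $\Gf$ and has maximum at least $c\tau^\beta$. Together with Proposition~\ref{prop:fronts}, this yields
\[
\max|T_1-T_2|\le\eta:=C\eps^{\vartheta_1},\qquad\vartheta_1=\min\{\vartheta_0,1/(\beta(d+1))\}.
\]

The function $u^2_{t+2\eta}$ is positive on the compact set $\{T_1\le t\}$, so $V^1_t\subset V^2_{t+2\eta}$. In the same way $V^2_{t-2\eta}\subset V^1_t$, where negative amplitudes are replaced by $0$. The rates $\dot u^1_t$ and $\dot u^2_t$ are projections of one vector onto $V^1_t$ and $V^2_t$. Let $\Phi(t)$ be the squared $a$-norm of its projection onto $V^2_t$. This function is bounded and nondecreasing, and the inclusions give
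\[
\int_0^{t_*}\|\dot e_t\|_a^2\,dt\le4\int_0^{t_*}\big(\Phi(t+2\eta)-\Phi(t-2\eta)\big)\,dt\le C\eta .
\]
Hence $\|e_{t_*}\|_V\le C\eta^{1/2}$. Finally, $g_1-g_2=-\partial_\nu e_{t_*}$, and \eqref{eq:interp} gives the assertion with $\vartheta=\omega\vartheta_1/2$.
\end{proof}

\subsection{The Role of Sticking and of Genericity}

Sticking is indispensable. Let $y\in V$ solve $a(y,v)=\int_\Omega fv$ for all $v\in V$. At any amplitude for which the stick zone has measure zero, $\lambda_t=g$ a.e., and \eqref{eq:mult} gives
\[
m(t)=t\int_\Omega fy-\int_{\Gf}gy .
\]
Even for a known medium, this part of the curve determines only one linear functional of $g$.

Some loads must also be excluded. Let $\Omega$ be a ball, $\Gf=\Gamma$, $a=a_0$ and $f_0\equiv1$, and take $\xi=0$. Then all rotations of a friction coefficient have the same curve.

\section{Conclusion}\label{sec:concl}

For the scalar Tresca problem with operator $-\Delta+1$ near a smooth connected friction boundary, one generic loading test determines a smooth friction coefficient and the Dirichlet-to-Neumann map on that boundary. Uniqueness theorems for the linear Calder\'on problem within this class of media thereby become uniqueness theorems for a single force--displacement curve.

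Theorem~\ref{thm:stab} also applies to inexact forward solvers. Under its hypotheses, suppose that the data have uniform error at most $\eps$ and that a solver computes all admissible curves with uniform error at most $\eta$. The true coefficient then has computed residual at most $\eps+\eta$. By the triangle inequality, every admissible coefficient with such a residual lies within $C(\eps+\eta)^\vartheta$ of it.

The exponent $\vartheta$ obtained here is small, and we have proved no stability estimate for the medium. The proof uses that the friction coefficient is smoother than the load, and does not cover $C^\infty$ loads. It also relies on the comparison principle and on a frequency formula, so sign-changing loads, the Lam\'e system and Coulomb friction are not covered.

\appendix
\section{Unique Continuation at the Front}

The following lemma is proved by the frequency method of Almgren and of Garofalo and Lin \cite{GL}, with the vector field used for the Signorini problem in \cite{GS}. No regularity of the interface between the two boundary conditions is needed.

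\begin{lemma}\label{lem:ucp}
Let $v$ be smooth in $\overline\Omega$ near $x_0\in\Gf$ and satisfy $\Delta v=v$. Suppose that $v\,\partial_\nu v=0$ and $(\partial_\nu v)\nabla_\Gamma v=0$ on $\Gf$ near $x_0$. If all derivatives of $v$ vanish at $x_0$, then $v=0$ near $x_0$.
\end{lemma}

\begin{proof}
In boundary normal coordinates $y$ centred at $x_0$, the equation reads $\dv(P\nabla v)=\varpi v$ in a half-ball contained in $\{y_d>0\}$. Here $P$ is smooth and symmetric, $P(0)=\Id$, $P_{id}=0$ for $i<d$, and $\varpi$ is smooth and positive. Let $B_\rho^+$ and $S_\rho^+$ denote the half-ball and the hemisphere of radius $\rho$. Put
\[
\mu=\frac{Py\cdot y}{|y|^2},\qquad Z=\frac{Py}{\mu},\qquad v_P=\frac{P\nabla v\cdot y}{|y|},\qquad\mathcal E=P\nabla v\cdot\nabla v+\varpi v^2 .
\]
Then $\nabla Z=\Id+O(|y|)$ and $Z\cdot y=|y|^2$, and $Z$ is tangent to the flat face. Define
\[
H(\rho)=\int_{S_\rho^+}\mu v^2,\qquad D(\rho)=\int_{B_\rho^+}\mathcal E=\int_{S_\rho^+}vv_P ,
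\]
where the last equality uses $v\,\partial_\nu v=0$. If $v$ vanishes on no half-ball, then $D$ and $H$ are positive for small $\rho$.

Differentiating the identity $\rho H(\rho)=\int_{B_\rho^+}\dv(v^2Py)$ gives
\begin{equation}\label{eq:H}
H'=\frac{d-1}{\rho}H+2D+O(H).
\end{equation}
By the equation,
\[
\dv\big(\mathcal EZ-2(Z\cdot\nabla v)P\nabla v\big)=d\,\mathcal E-2P\nabla v\cdot\nabla v+O(|y|)\mathcal E\ge(d-2-C|y|)\mathcal E .
\]
The flux of this field through the flat face vanishes, because $Z$ is tangent and $(\partial_\nu v)\nabla_\Gamma v=0$. Integrating over $B^+_\rho$ and using the Cauchy--Schwarz inequality, we obtain
\[
D'\ge2\int_{S_\rho^+}\frac{v_P^2}{\mu}+\Big(\frac{d-2}{\rho}-C\Big)D\ge\frac{2D^2}{H}+\Big(\frac{d-2}{\rho}-C\Big)D .
\]
With \eqref{eq:H} this gives $(\log(\rho D/H))'\ge-C$. Hence $\rho D/H$ stays bounded as $\rho\to0$. By \eqref{eq:H} again, $(\log H)'\le C/\rho$, so $H(\rho)\ge c\rho^C$ for small $\rho$. This contradicts the vanishing of all derivatives at $x_0$.
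\end{proof}

\end{document}
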